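# Exact Conditions and Rates for Approximation with the Neuro-Fuzzy Minimum Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Gottschling and Kreuter gave sufficient conditions on a transfer function for universal approximation by weighted sums of minimum rules. For two or more inputs and transfer functions with finite one-sided limits, we find the necessary and sufficient condition. Networks with a common width are universal unless the transfer function agrees almost everywhere with a member of an explicit family, which depends on the parity of the dimension. With free slopes, only almost everywhere constant functions fail. For free slopes we also show that the best error with $q$ rules has exact order $q^{-m/(m-1)}$ at every sufficiently smooth target on a cube with interaction order $m\ge2$. This rate requires a transfer function with boundedly many peaks and a nonzero derivative at some point.

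**Keywords:** Fuzzy Logic, Neural Networks, Universal Approximation, Approximation Order

## Introduction

A neuro-fuzzy network with the minimum rule evaluates each IF-THEN rule by its smallest membership grade and adds the weighted results. Theorem 1 of Gottschling and Kreuter [5] states that such networks are universal approximators if the transfer function is bounded, integrable with nonzero integral, even, and strictly decreasing away from zero. Two questions remain:

1) Exactly which transfer functions are admissible?

2) How many rules does a given accuracy require?

Earlier work gives partial answers. The theorem of Park and Sandberg [10], on which [5] builds, needs an integrable kernel with nonzero integral. Castro [2] and Zeng and Singh [14] give sufficient conditions for minimum inference followed by defuzzification, which is a different architecture.

For ordinary networks, Leshno et al. [8] showed that the exact condition is that the activation is not a polynomial. A result of Liao, Fang and Nuttle [9], as quoted in [7], asserts that this condition also suffices for translates and dilates of a multivariate kernel. In that generality it cannot be used here. The kernel

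$$\min(-|x_1|,-|x_2|)=-\tfrac12\big(|x_1+x_2|+|x_1-x_2|\big)$$

solves the wave equation, and so do all its translates and dilates. This is an instance of the parity effect found by Gorin and Koldobskii [4] for powers of the maximum norm.

We answer the first question for all transfer functions with finite one-sided limits (Theorem 1). No symmetry, monotonicity or integrability is assumed. Under the hypotheses of [5], we show that the width can even be fixed in advance (Corollary 1).

We answer the second question for smooth targets and a class of transfer functions that includes the Gaussian, triangular and logistic ones (Theorem 2). With $r$ inputs and free slopes, the error is $O(q^{-r/(r-1)})$, and we determine its exact order for every non-additive smooth target. For comparison, sparse grids of box indicators, on which minimum and product agree, give $q^{-1}$ up to logarithms [1]. For $r=2$, a minimum of affine functions is a ReLU unit plus an affine function, and the exponent 2 is familiar from Siegel and Xu [13].

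## Universal Approximation

### Definitions

Throughout, $r\ge2$ and $\mathbf 1=(1,\dots,1)$. For $g:\mathbb R\to\mathbb R$ put $G(x)=\min_k g(x_k)$, $x\in\mathbb R^r$.

*Minimum networks:* A network with $q$ rules and *free slopes* is

$$f(x)=\sum_{j=1}^q\beta_j\min_k g(a_{jk}x_k+b_{jk}) \tag{1}$$

with real parameters. A network with *common width* $\sigma>0$ is the special case

$$f(x)=\sum_{j=1}^q\beta_j\,G\Big(\frac{x-z_j}{\sigma}\Big),\qquad z_j\in\mathbb R^r. \tag{2}$$

The proof in [5] uses the form (2). Unless stated otherwise, $\sigma$ may vary from one network to another.

*Universal family:* A family of functions is universal if it approximates every continuous function on every compact $K\subset\mathbb R^r$ arbitrarily well in the supremum norm.

*Regulated function:* $g$ is regulated if it has finite left and right limits everywhere. It is then locally bounded and has at most countably many discontinuities.

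*$\ell$-modal function:* $g$ is $\ell$-modal if every set $\{g>s\}$ is a union of at most $\ell$ intervals. Membership functions of convex fuzzy sets are 1-modal.

*Folded function:* A continuous $g$ is folded if there is a set $T$ such that

- $T$ is empty, a single point, or a progression $c+L\mathbb Z$;
- $g$ is strictly monotone on each component of $\mathbb R\setminus T$;
- $g(c+t)=g(c-t)$ for all $c\in T$ and $t\in\mathbb R$.

*Exceptional function:* $g$ is exceptional if it is constant, or if it is folded and locally absolutely continuous and

$$w=\begin{cases}g' & \text{for } r \text{ odd},\\ |g'| & \text{for } r\text{ even}\end{cases}$$

agrees almost everywhere with an exponential polynomial. By an exponential polynomial we mean a solution of $R(d/dt)w=0$ for some polynomial $R\neq0$.

### Theorem 1

*Let $r\ge2$ and let $g$ be regulated. The networks (2) are universal if and only if $g$ does not agree almost everywhere with an exceptional function.*

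### Proof

Call a distribution $u$ on $\mathbb R^r$ *constrained* if $P(\partial)u=0$ for some polynomial $P\ne0$. We first establish three facts. Fact (I) adapts the methods of [8] and [11] to a common width, and (II) is standard distribution theory.

**(I)** *The networks (2) are universal if and only if $G$ is not constrained.*

Let $V=\{G*\phi:\phi\in C_c^\infty(\mathbb R^r)\}$, with $\phi$ real. On a compact set, $G*\phi$ differs from $h^r\sum_{z\in h\mathbb Z^r}\phi(z)G(\cdot-z)$ by at most

$$C\Big(h+\int_B\operatorname{osc}_hG(y)\,dy\Big),\qquad 0<h\le1.$$

Here $B$ is a fixed bounded set and $\operatorname{osc}_hG(y)$ is the oscillation of $G$ on $y+(-h,h)^r$. This bound tends to zero with $h$, because $G$ is locally bounded and continuous almost everywhere. So every element of $V$ is a locally uniform limit of networks of width 1.

Suppose $G$ is not constrained. For each $n$, the linear map $v\mapsto(\partial^\alpha v(0))_{|\alpha|\le n}$ on $V$ is onto. Otherwise some $P\neq0$ would satisfy $(P(\partial)G*\phi)(0)=0$ for all $\phi$, which means $P(\partial)G=0$. Hence for each $\alpha$ there is $v_\alpha\in V$ with $v_\alpha(x)=x^\alpha+O(|x|^{|\alpha|+1})$ at the origin. For any polynomial $\sum c_\alpha x^\alpha$,

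$$\sum c_\alpha\sigma^{|\alpha|}v_\alpha(x/\sigma)\longrightarrow\sum c_\alpha x^\alpha\qquad(\sigma\to\infty)$$

locally uniformly. The left side is a locally uniform limit of networks of width $\sigma$. The Weierstrass theorem gives universality.

Conversely, let $P(\partial)G=0$. Suppose networks of widths $\sigma_n$ converge uniformly on a cube to a function $F$ with compact support in its interior. The $n$-th network is annihilated by $P(\sigma_n\partial)$. Normalize the coefficient vectors of these operators and pass to a convergent subsequence. This gives $P_\infty(\partial)F=0$ with $P_\infty\ne0$. Taking Fourier transforms shows $F=0$, so the family is not universal.

**(II)** *Derivatives and polynomial multiples of a constrained $u$ are constrained. Moreover, for every bounded open box $\Omega$,*

$$\Omega\cap\operatorname{supp}u\subset\operatorname{conv}(\partial\Omega\cap\operatorname{supp}u).$$

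The claim about derivatives is clear. If $P(\partial)u=0$, then $P(\partial)(x_ku)=(\partial_kP)(\partial)u$, so $P(\partial)^2(x_ku)=0$. Iterating and taking sums gives the claim about multiples.

The theorem of supports [6, Theorem 4.3.3] says that convex hulls of supports add under convolution of compactly supported distributions. In particular, for compactly supported $v$, the supports of $v$ and $P(\partial)v$ have the same convex hull. Take $v=\chi u$, where $\chi$ is smooth, equals 1 near $\overline\Omega$, and is supported within distance $\eta$ of $\overline\Omega$. Then $P(\partial)v$ is supported in the compact set

$$\{x\in\operatorname{supp}u:\operatorname{dist}(x,\partial\Omega)\le\eta\}.$$

Letting $\eta\downarrow0$ proves the inclusion.

**(III)** *Let $g$ be continuous, $M=\partial_1\cdots\partial_rG$ and $S=\operatorname{supp}M$. Then $x\in S$ if and only if $g(x_1)=\dots=g(x_r)$ and either no $x_k$ is a local minimum point of $g$, or no $x_k$ is a local maximum point.* Local extrema need not be strict.

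For arbitrary real functions $g_k$ and any $c\le\min_k g_k(x_k)$,

$$\min_k g_k(x_k)=c+\int_c^\infty\prod_k1[g_k(x_k)>s]\,ds. \tag{3}$$

For a box $B=\prod[u_k,v_k]$, let $\Delta_B$ be the mixed difference, that is, the alternating sum over the vertices. Then

$$\Delta_B\min_k g_k=\int_{\mathbb R}\prod_k\big(1[g_k(v_k)>s]-1[g_k(u_k)>s]\big)\,ds. \tag{4}$$

Up to sign, this is the length of the intersection of the intervals with endpoints $g_k(u_k)$ and $g_k(v_k)$.

The distribution $M$ vanishes on an open box $\prod I_k$ exactly when $\Delta_BG=0$ for all boxes $B$ inside it. One direction follows by mollification and the other by difference quotients. By (4), this happens exactly when $\bigcap_k g(I_k)$ has length zero. Shrinking the $I_k$ to the points $x_k$ gives (III).

By (I), it remains to show that $G$ is constrained exactly when $g$ is almost everywhere equal to an exceptional function. In Steps 1 to 5 we assume that $G$, and hence $M$, is constrained.

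**Step 1: there are no jumps.** Let $P(\partial)G=0$ and suppose $g(c-)\neq g(c+)$. As $\eta\downarrow0$, the functions $G(c\mathbf1+\eta x)$ converge in $L^1_{\rm loc}$ to a constant plus a nonzero multiple of the indicator of an orthant. They are annihilated by $\eta^{\deg P}P(\partial/\eta)$. Their limit is therefore annihilated by $P_*(\partial)$, where $P_*$ is the leading homogeneous part of $P$. Applying $\partial_1\cdots\partial_r$ gives $P_*(\partial)\delta_0=0$, which is false.

The two one-sided limits thus agree everywhere. They define a continuous function equal to $g$ off a countable set. Replacing $g$ by this function does not change the distribution $G$. We may now assume that $g$ is continuous and nonconstant.

**Step 2: $g$ is constant on no interval.** Otherwise, after reflecting $t\mapsto-t$ if necessary, there is a point $b$ such that $g$ is constant on $[b-2\eta,b]$ but on no right neighbourhood of $b$. Let $\Omega=(b-\eta,b+\eta)^r$. By (III), $b\mathbf1\in S$, and every point of $S\cap\overline\Omega$ has all coordinates at least $b$. Thus $\sum x_k\ge rb+\eta$ on $S\cap\partial\Omega$, contradicting (II).

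**Step 3: $g$ is piecewise strictly monotone.** Suppose $a<b$ and

$$c:=\max_{[a,b]}g>c':=\max(g(a),g(b)).$$

We claim that $c=\sup g$. If not, we may assume after a reflection that $g(t_2)>c$ for some $t_2>b$. Put $t_1=\sup\{t<t_2:g(t)<c\}$. Then $g(t_1)=c$, $g\ge c$ on $[t_1,t_2]$, and $t_1$ is not a local minimum point. Choose $\eta>0$ with $g>c'$ on $[t_1-\eta,t_2]$. Choose also $t_0\in(a,b)$ with $g(t_0)=c$. By Step 2, $t_0$ is not a local minimum point.

The box $\Omega=(a,b)^{r-1}\times(t_1-\eta,t_2)$ therefore contains the point $(t_0,\dots,t_0,t_1)$ of $S$. On $S\cap\overline\Omega$, the common value of the $g(x_k)$ lies in $(c',c]$. So $S\cap\partial\Omega$ lies in the single face $x_r=t_1-\eta$. This contradicts (II) and proves the claim. The same argument applies to minima.

Let $T$ be the closed set of points at which $g$ attains a global maximum or minimum. By the claim and Step 2, a point of $T$ lies strictly between any two points with equal values of $g$. In particular, a global minimum lies between any two global maxima, and conversely. By continuity, $T$ has no accumulation point. On each component of $\mathbb R\setminus T$, which we call a *branch*, $g$ is injective and hence strictly monotone.

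Let $\epsilon(t)=1$ on increasing branches and $\epsilon(t)=-1$ on decreasing ones. For $s\notin g(T)$, the derivative of $1[g>s]$ is $\sum_{g(t)=s}\epsilon(t)\delta_t$. By (3), $M$ is the locally finite measure given by

$$\langle M,\phi\rangle=\int_{\mathbb R}\ \sum_{x:\,g(x_1)=\dots=g(x_r)=s}\epsilon(x_1)\cdots\epsilon(x_r)\,\phi(x)\,ds. \tag{5}$$

**Step 4: $g$ is folded.** If $T$ is empty there is nothing to prove. Otherwise translate any given point of $T$ to $0$. Let $I_-$ and $I_+$ be the branches to its left and right. Let $\tau_\pm$ be the inverses of $g|_{I_\pm}$ on $J=g(I_-)\cap g(I_+)$.

Consider a compact arc of the curve $(\tau_+(s),\tau_-(s),\dots,\tau_-(s))$, and the box that has the ends of the arc as opposite vertices. The set $S$ meets the closed box exactly in the arc, and meets its boundary only in these two vertices. By (II), the arc is straight. Since both $\tau_\pm(s)$ tend to $0$ as $s\to g(0)$, we obtain $\tau_-=-\kappa\tau_+$ on $J$ for some $\kappa>0$.

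Near the origin, $S$ therefore consists of the rays with directions in $\{1,-\kappa\}^r$. If $\kappa\ne1$, the direction $v=(1,-\kappa,\dots,-\kappa)$ is a real multiple of none of the others. Some product $\Pi$ of linear forms then vanishes on all the other rays and satisfies $\Pi(v)\ne0$. Near the origin, the support of the constrained measure $\Pi M$ is a single ray ending at $0$. This contradicts (II), so $\kappa=1$.

The interval $J$ equals one of $g(I_\pm)$, say $g(I_+)$. Then $-I_+\subset I_-$ and $g(-t)=g(t)$ on $I_+$. If $I_+=(0,L)$ is bounded, then $g(-L)=g(L)$, so $-L\in T$. Hence $I_-=-I_+$ whether or not $I_+$ is bounded. Any two adjacent branches are thus mirror images, and $g$ is folded.

**Step 5: $g$ is exceptional.** For a folded $g$, let $\Gamma$ be the group generated by the reflections in the points of $T$. Each $\gamma\in\Gamma$ has derivative $\gamma'=\pm1$. The level set through $t\notin T$ consists of the distinct points $\gamma t$, and $\epsilon(\gamma t)=\gamma'\epsilon(t)$. Substituting $s=g(t)$ in (5) gives

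$$\langle M,\phi\rangle=\sum_{\gamma_2,\dots,\gamma_r\in\Gamma}\gamma_2'\cdots\gamma_r'\int\phi(t,\gamma_2t,\dots,\gamma_rt)\,d\nu(t),\qquad \nu=\epsilon^r|dg|. \tag{6}$$

This is a locally finite sum over distinct lines. The measure $\nu$ has no atoms. It equals $dg$ for odd $r$ and $|dg|$ for even $r$.

Let $I$ be a bounded open interval. Choose a polynomial $\Pi$ that vanishes on the finitely many non-diagonal lines of (6) meeting $I^r$, and such that $p(t)=\Pi(t\mathbf1)$ is not identically zero. A product of factors $x_k-\gamma_kx_1$ with $\gamma_k\ne{\rm id}$ will do. If $I$ lies in a branch, there are no such lines and we take $\Pi=1$.

In the coordinates $t=x_1$ and $y_k=x_k-x_1$ $(k\ge2)$, we have $\Pi M=(p\nu)\otimes\delta_0$ on $I^r$. By (II), a nonzero operator $\sum_\alpha P_\alpha(\partial_t)\partial_y^\alpha$ annihilates $\Pi M$. The derivatives of $\delta_0$ are linearly independent, so $P_\alpha(\partial_t)(p\nu)=0$ on $I$ for every $\alpha$. Hence $p\nu=E_I\,dt$ on $I$ for an exponential polynomial $E_I$.

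Fix an interval $I_0$ inside a branch and put $w=E_{I_0}$. For $I\supset I_0$ we have $E_I=pw$ on $I_0$, and hence everywhere by analyticity. Since $\nu$ has no atoms at the zeros of $p$, it follows that $\nu=w\,dt$ on $I$. As $I$ is arbitrary, $g$ is exceptional.

**Step 6: the converse.** If $g$ is constant, $G$ is constrained. Otherwise let $g$ be exceptional with $R(d/dt)w=0$. Formulas (5) and (6) hold for every folded function, and here $\nu=w\,dt$. The term of (6) with direction $v=(1,\gamma_2',\dots,\gamma_r')$ is annihilated by $R(v\cdot\partial)$. Therefore

$$\prod_{v\in\{1\}\times\{\pm1\}^{r-1}}R(v\cdot\partial)\;\partial_1\cdots\partial_rG=0.\qquad\blacksquare$$

### Properties of the Admissible Class

Table 1 applies Theorem 1 to some examples. It shows that being nonpolynomial is neither necessary nor sufficient.

| $g(t)$ | $r$ even | $r$ odd |
|---|---|---|
| Gaussian, triangular, trapezoidal, logistic, $\max(t,0)$, $t^3-t$ | yes | yes |
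| $t^2$, $\cos^2t$ | yes | no |
| $\lvert t\rvert$, $\operatorname{dist}(t,2\mathbb Z)$ | no | yes |
| $t$, $t^3$, $e^t$ | no | no |

Table 1: Universality of the networks (2) for $r\ge2$.

### Corollary 1

*Let $r\ge2$ and let $g$ be regulated.*

1. *If $g$ is bounded and not almost everywhere equal to a continuous periodic function, the networks (2) are universal.*
2. *If $g$ is bounded, $\ell$-modal and not almost everywhere constant, the networks (2) are universal for each fixed $\sigma>0$.*
3. *The networks (1) are universal if and only if $g$ is not almost everywhere constant.*

Part 2 covers every transfer function admitted in [5].

### Proof

1. Suppose a bounded, nonconstant exceptional function has at most one point in $T$. Then $w$ is integrable and $R(d/dt)w=0$. Its Fourier transform is continuous and vanishes off a finite set, so $w=0$, a contradiction. Bounded exceptional functions are therefore periodic, and Theorem 1 applies.

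2. Such a $g$ satisfies the hypothesis of part 1, so $M=\partial_1\cdots\partial_rG\ne0$ by (I). By (3), $M$ is a measure of total variation at most $(2\ell)^r(\sup g-\inf g)$. We apply to $M$ a classical argument for mean-periodic functions [12].

   Let a signed measure $\mu$ on $K$ annihilate $V$, and let $\check\mu$ be its reflection. Then $\check\mu*G=0$, hence $\check\mu*M=0$. The Fourier transform of $M$ is continuous and nonzero on an open set, and that of $\check\mu$ is analytic. So $\mu=0$, and $V$ is dense in $C(K)$ by the Hahn–Banach theorem. This settles $\sigma=1$. Other widths follow by rescaling $K$.

3. If $g$ is almost everywhere constant, so is every network. By Theorem 1, the only remaining case is that $g$ agrees almost everywhere with a nonconstant exceptional $\tilde g$. This $\tilde g$ has a nonzero derivative somewhere. Theorem 2(a) below, whose proof does not use this corollary, shows after rescaling that $\tilde g$-networks approximate all polynomials on any cube.

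   The continuous kernel $\tilde G=\min_k\tilde g(x_k)$ is a locally uniform limit of functions $\tilde G*\phi=G*\phi\in V$, and hence of combinations of translates of $G$. Substituting $a_kx_k+b_k$ for $x_k$ shows that $g$-networks approximate every $\tilde g$-rule. $\blacksquare$

## The Exact Order of Approximation

### Definitions

Let $Q=[0,1]^r$, and write $\partial_A=\prod_{k\in A}\partial_k$ for $A\subset\{1,\dots,r\}$.

*Interaction order:* The interaction order of a smooth nonconstant $F$ on $Q$ is the largest $|A|$ for which $\partial_AF$ is not identically zero on $Q$. Order one means that $F$ is additive.

*Linear rule:* A linear rule is a function $\min_k(a_kx_k+b_k)$. On $Q$, a minimum over only some of the coordinates is also a linear rule, since the other entries can be made large constants.

### Theorem 2

*Let $2\le m\le r$ and $F\in C^{5r+3}(\mathbb R^r)$.*

*(a) Suppose $\partial_AF=0$ on $Q$ whenever $|A|>m$, and $g$ has a finite nonzero derivative at some point. Then for every $q\ge1$ some network (1) with $q$ rules satisfies*

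$$\sup_Q|F-f|\le C(F,r)\,q^{-m/(m-1)}.$$

*(b) Suppose $F$ has interaction order $m$. Then every $f(x)=\sum_{j=1}^q\beta_j\min_kg_{jk}(x_k)$ with arbitrary $\ell$-modal functions $g_{jk}$ satisfies*

$$\int_Q|F-f|\ge c(F,r,\ell)\,q^{-m/(m-1)},\qquad c(F,r,\ell)>0.$$

*Hence, if $g$ is $\ell$-modal with a finite nonzero derivative somewhere and $F$ has interaction order $m$, the best error of the networks (1) has exact order $q^{-m/(m-1)}$ in every $L^p(Q)$, $1\le p\le\infty$.*

The upper bound needs two lemmas. They borrow from Frolov's cubature [3] the idea of applying Poisson summation to a lattice whose dual avoids the coordinate hyperplanes. Here the lattice lies in a hyperplane and indexes lines instead of points. Expansion in a shifted Fourier series is also used in [13].

For $d\ge2$, let $H=\{y\in\mathbb R^d:\sum y_k=0\}$.

**Lemma 1**

*There is a lattice $\Lambda^*$ of full rank in $H$ with $\sum_{\lambda\in\Lambda^*\setminus\{0\}}|\lambda_1\cdots\lambda_d|^{-1}<\infty$.*

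**Proof**

Fix $\theta$ with $(d-1)/d<\theta<1$, and put $\psi(y)=|y_1\cdots y_d|^{-\theta}$. Near a nonzero point of $H$, one coordinate stays away from zero and the other $d-1$ form a coordinate system on $H$. So $\psi$ is locally integrable on $H\setminus\{0\}$. By homogeneity, it is integrable on the unit sphere of $H$.

Take any full-rank lattice $\Lambda_0\subset H$ and a uniformly random orthogonal map $U$ of $H$. Since $d\theta>d-1$,

$$\mathbb E\sum_{\lambda\in\Lambda_0\setminus\{0\}}\psi(U\lambda)=C\sum_{\lambda\in\Lambda_0\setminus\{0\}}|\lambda|^{-d\theta}<\infty.$$

Choose $U$ for which the sum is finite. It stays finite when each term is raised to the power $1/\theta>1$. Take $\Lambda^*=U\Lambda_0$. $\blacksquare$

**Lemma 2**

*Let $\xi\in\mathbb R^d$ with all $|\xi_k|\ge\frac12$, and let $e_\xi(x)=\int_{[0,x]}e^{i\xi\cdot y}dy$, where $[0,x]=\prod[0,x_k]$. For every real $N>0$, some complex combination of at most $N$ linear rules is uniformly within $C_d|\xi|^dN^{-d/(d-1)}$ of $e_\xi$ on $[0,1]^d$.*

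**Proof**

Put $\omega=(1,\dots,1,1-d)\in H$ and $a_k=\xi_k/\omega_k$. Let $B(x)$ be the box with opposite vertices $0$ and $(a_kx_k)_k$, and put $I_x(\zeta)=\int_{B(x)}e^{i\zeta\cdot y}dy$. A change of variables gives

$$e_\xi(x)=I_x(\omega)/|a_1\cdots a_d|.$$

For $z\in H$, let $\chi_x(z)$ be the length of $\{t:z+t\mathbf1\in B(x)\}$. By (4),

$$\chi_x(z)=\operatorname{sgn}(a_1\cdots a_d)\,\Delta_{[0,x]}\min_k(a_ky_k-z_k),$$

where the difference acts on $y$. As a function of $x$, this is a combination of $2^d$ linear rules. As a function of $z$, it is continuous and vanishes for $|z|>|\xi|$. By Fubini's theorem,

$$\sqrt d\int_H\chi_x(z)e^{i\zeta\cdot z}dz=I_x(\zeta)\qquad(\zeta\in H).$$

Let $\Lambda=\{z\in H:z\cdot\lambda\in2\pi\mathbb Z\text{ for all }\lambda\in\Lambda^*\}$, and let $D$ be its covolume. For $h>0$, Poisson summation gives

$$\sqrt d\,Dh^{d-1}\sum_{z\in h\Lambda}e^{i\omega\cdot z}\chi_x(z)=\sum_{\lambda\in\Lambda^*}I_x(\omega+\lambda/h). \tag{7}$$

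To justify this, integrate by parts once in each coordinate. For $\lambda\ne0$ we obtain

$$|I_x(\omega+\lambda/h)|\le\prod_k\frac{(2+|\xi_k|)h}{|\lambda_k|}\le5^d(d-1)\,\frac{|a_1\cdots a_d|\,h^d}{|\lambda_1\cdots\lambda_d|}.$$

By Lemma 1, the continuous periodization of $e^{i\omega\cdot z}\chi_x(z)$ has an absolutely convergent Fourier series. So (7) holds for every $x\in[0,1]^d$.

The same estimate shows that the left side of (7), divided by $|a_1\cdots a_d|$, is within $Ch^d$ of $e_\xi(x)$. For $h\le|\xi|$ it uses at most $C_0(|\xi|/h)^{d-1}$ linear rules. Both constants depend only on $d$. If $N\ge C_0$, take $h=|\xi|(C_0/N)^{1/(d-1)}$. If $N<C_0$, the zero function suffices, because $|e_\xi|\le1$ and $|\xi|\ge\frac12$. $\blacksquare$

### Proof of Theorem 2

**(a)** Let $g'(t_0)\ne0$. As $\eta\downarrow0$,

$$\frac1\eta\Big[\min_kg\Big(t_0+\eta\,\frac{a_kx_k+b_k}{g'(t_0)}\Big)-g(t_0)\Big]\longrightarrow\min_k(a_kx_k+b_k)$$

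uniformly on $Q$. One rule with zero slopes supplies any constant. A combination of $N$ linear rules is therefore a uniform limit of networks (1) with $N+1$ rules, and it suffices to work with linear rules.

The fundamental theorem of calculus in each variable gives

$$F(x)=F(0)+\sum_{1\le|A|\le m}\int_{[0,x_A]}\rho_A(y)\,dy,\qquad x\in Q, \tag{8}$$

where $\rho_A$ is $\partial_AF$ with the variables outside $A$ set to zero. We allow each term $N$ rules.

If $A=\{k\}$, piecewise linear interpolation has error $O(N^{-2})$. It uses the functions $\min(x_k,j/N)$, $1\le j\le N$, which are linear rules because $r\ge2$.

Now let $d=|A|\ge2$. Multiply $\rho_A$ by a smooth cutoff that equals 1 on $[0,1]^d$ and is supported in $(-\pi,\pi)^d$. Expand the product as $\sum c_\xi e^{i\xi\cdot y}$ over $\xi\in(\mathbb Z+\frac12)^d$. Since $\rho_A\in C^{4d+3}$, we have $|c_\xi|\le C|\xi|^{-4d-3}$, and the term in (8) equals $\sum c_\xi e_\xi(x_A)$.

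Apply Lemma 2 to each $e_\xi$ with $N_\xi=cN|\xi|^{-d-1}$, where $c$ is chosen so that $\sum N_\xi=N$. Because $d/(d-1)\le2$, the total error is at most

$$CN^{-d/(d-1)}\sum_\xi|\xi|^{-4d-3+d+2(d+1)}=CN^{-d/(d-1)}\sum_\xi|\xi|^{-d-1}.$$

The last series converges. Taking real parts gives real weights.

Since $d/(d-1)\ge m/(m-1)$ for $2\le d\le m$, we obtain error $O(N^{-m/(m-1)})$ with at most $2^rN+1$ rules. Enlarging the constant covers the finitely many small $q$.

**(b)** After renumbering, let $A=\{1,\dots,m\}$ and choose a cube $Q'\subset Q$ of side $L$ on which $|\partial_AF|\ge\eta>0$. Let $n$ be the least positive integer with

$$n^{m-1}\ge4m(2\ell)^mq,$$

and put $h=L/(n+1)$. Freeze $x_{m+1},\dots,x_r$ within their ranges in $Q'$. In each rule, absorb the frozen entries into $g_{j1}$ by taking its minimum with a constant. The result is still $\ell$-modal.

Let $u$ be the lower corner of $Q'$ in the first $m$ variables. For $\vartheta\in[0,h)^m$, consider the grid $u+\vartheta+h\{0,\dots,n\}^m$, which has $n^m$ cells.

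Fix one rule. For a given $s$, each indicator $1[g_{jk}>s]$ changes at most $2\ell$ times along its coordinate. So the integrand in (4) is nonzero for at most $(2\ell)^m$ cells. This set of cells changes only when $s$ passes one of the at most $m(n+1)$ values taken by $g_{j1},\dots,g_{jm}$ at the grid coordinates. It is empty for large $|s|$. The rule therefore has a nonzero mixed difference on at most

$$m(n+1)(2\ell)^m\le2mn(2\ell)^m$$

cells.

By the choice of $n$, at least $n^m/2$ cells $B$ satisfy $\Delta_Bf=0$. On each of them,

$$|\Delta_B(F-f)|=\Big|\int_B\partial_AF\Big|\ge\eta h^m.$$

Each grid point belongs to at most $2^m$ cells, so the sum of $|F-f|$ over the grid is at least $2^{-m-1}\eta\,n^mh^m$. Integrating over $\vartheta$ and the frozen variables gives

$$\int_{Q'}|F-f|\ge2^{-m-1}\eta\,n^mh^{2m}L^{r-m}\ge c'n^{-m}\ge c\,q^{-m/(m-1)}.\qquad\blacksquare$$

### Implications for the Choice of Rule

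For the targets and transfer functions covered by both parts of Theorem 2, accuracy $\varepsilon$ requires a number of rules of order $\varepsilon^{-(m-1)/m}$. Gaussian and triangular membership functions give the same order. Choosing a separate convex fuzzy set for every input of every rule does not improve it.

The product rule behaves differently. With a Gaussian $g$, the target $x_1\cdots x_r$ is a uniform limit of product networks with $2^r$ rules, as one sees by multiplying $r$ difference quotients. With the minimum rule, the same target requires order $\varepsilon^{-(r-1)/r}$ rules.

## Conclusions

For regulated transfer functions and at least two inputs, Theorem 1 replaces the sufficient conditions of [5] by an exact one. With a common width, a bounded transfer function can fail only if it agrees almost everywhere with a continuous periodic function. With free slopes, only almost everywhere constant functions fail.

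Theorem 2 adds matching upper and lower bounds for smooth non-additive targets, when the slopes are free and the transfer function is $\ell$-modal with a nonzero derivative somewhere. Its constants depend on the target and the dimension, and we have not tried to minimize the smoothness requirement $5r+3$. Neither theorem bounds the size of the output weights.

## References

[1] Bungartz, H.-J. and Griebel, M. 2004. *Sparse Grids*. Acta Numerica 13, 147–269.

[2] Castro, J.L. 1995. *Fuzzy Logic Controllers are Universal Approximators*. IEEE Transactions on Systems, Man, and Cybernetics 25, 629–635.

[3] Frolov, K.K. 1976. *Upper Error Bounds for Quadrature Formulas on Function Classes*. Doklady Akademii Nauk SSSR 231, 818–821.

[4] Gorin, E.A. and Koldobskii, A.L. 1987. *On Potentials of Measures in Banach Spaces*. Sibirskii Matematicheskii Zhurnal 28, 65–80.

[5] Gottschling, A. and Kreuter, C. 1999. *Approximation Properties of the Neuro-Fuzzy Minimum Function*. Research Notes 99-3, Deutsche Bank Research.

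[6] Hörmander, L. 1990. *The Analysis of Linear Partial Differential Operators I*. Second edition. Springer, Berlin.

[7] Ismayilova, A. and Ismayilov, M. 2023. *On the Universal Approximation Property of Radial Basis Function Neural Networks*. arXiv:2304.02220.

[8] Leshno, M., Lin, V.Ya., Pinkus, A. and Schocken, S. 1993. *Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function*. Neural Networks 6, 861–867.

[9] Liao, Y., Fang, S.-C. and Nuttle, H.L.W. 2003. *Relaxed Conditions for Radial-Basis Function Networks to be Universal Approximators*. Neural Networks 16, 1019–1028.

[10] Park, J. and Sandberg, I.W. 1991. *Universal Approximation Using Radial-Basis-Function Networks*. Neural Computation 3, 246–257.

[11] Pinkus, A. 1996. *TDI-Subspaces of $C(\mathbb R^d)$ and Some Density Problems from Neural Networks*. Journal of Approximation Theory 85, 269–287.

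[12] Schwartz, L. 1947. *Théorie générale des fonctions moyenne-périodiques*. Annals of Mathematics 48, 857–929.

[13] Siegel, J.W. and Xu, J. 2022. *High-Order Approximation Rates for Shallow Neural Networks with Cosine and ReLU$^k$ Activation Functions*. Applied and Computational Harmonic Analysis 58, 1–26.

[14] Zeng, X.-J. and Singh, M.G. 1996. *Approximation Properties of Fuzzy Systems Generated by the Min Inference*. IEEE Transactions on Systems, Man, and Cybernetics, Part B 26, 187–193.
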